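# Regularized Submodular Maximization in One Pass: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a single pass over the data can achieve for a *regularized* submodular function $f=g-\ell$ under a cardinality constraint $k$. Here $g$ is non-negative, monotone and submodular, and $\ell$ is modular. For non-negative $\ell$, Kazemi, Minaee, Feldman and Karbasi obtained the value $(h(r)-\varepsilon)g(T)-r\ell(T)$ against every feasible set $T$, where $h(r)=(2r+1-\sqrt{4r^2+1})/2$. They conjectured that the resulting approximation ratio is optimal.

We show that the optimal coefficient is $\min\{r/(1+r),1/2\}$, which exceeds $h(r)$ for every $r>0$. One randomized algorithm attains the entire curve while storing $\tilde O(k)\cdot\mathrm{poly}(1/\varepsilon)$ elements. Beating any point of the curve requires memory linear in the length of the stream, even for constant $k$. The algorithm also handles costs of both signs and partition constraints with any constant number of parts. As an application, we show that $1-\kappa/2$ is the optimal one-pass ratio for monotone submodular functions of curvature $\kappa$.

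## 1 Introduction

A summary of a large dataset should be both representative and cheap. Representativeness is commonly measured by a function $g\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ on a ground set $\mathcal N$. Write $g(A\mid S)=g(A\cup S)-g(S)$ and $g(u\mid S)=g(\{u\}\mid S)$. We assume that $g$ is *monotone* and *submodular*, meaning that $g(u\mid A)\ge g(u\mid B)\ge0$ whenever $A\subseteq B$. Cost is measured by a *modular* function $\ell(S)=\sum_{u\in S}\ell_u$. With $f=g-\ell$, the regularized problem asks for

$$OPT\in\arg\max_{S\subseteq\mathcal N,\ |S|\le k}f(S).\tag{1}$$

We study Problem (1) in the streaming model. The elements arrive once, in an adversarial order fixed in advance. Each element reveals its cost on arrival, and $g$ is accessed through a value oracle.

Because $f$ can be negative, guarantees for this problem put separate coefficients on utility and cost. For non-negative $\ell$ and every $r>0$, the main theorem of Kazemi et al. [13] gives a one-pass algorithm with

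$$f(S)\ge\max_{|T|\le k}\big[(h(r)-\varepsilon)g(T)-r\ell(T)\big],\qquad h(r)=\frac{2r+1-\sqrt{4r^2+1}}2 .$$

The whole curve matters, since the best $r$ depends on $\beta=f(OPT)/\ell(OPT)$. For example, even the bound $\frac12g(OPT)-\ell(OPT)$ is vacuous when $\beta\le1$. By optimizing $r$, Kazemi et al. obtain the approximation ratio $(1+\beta-\sqrt{1+2\beta})/(2\beta)$, and they conjecture that no streaming algorithm does better.

**Our Results.** We find the optimal guarantee for every combination of utility and cost. For $a\ge0$ and $c\in\mathbb R$, let

$$\Psi(a,c)=\max_{0\le r\le1}\Big[\frac r{1+r}\,a-rc\Big]=\begin{cases}a/2-c&\text{if }c\le a/4,\\ (\sqrt a-\sqrt c)^2&\text{if }a/4\le c\le a,\\ 0&\text{if }c\ge a.\end{cases}$$

We allow costs of both signs and measure errors by $\mu(T)=g(T)+\sum_{u\in T}\max\{0,-\ell_u\}$. For non-negative costs, $\mu(T)=g(T)$. Section 3 presents the algorithm behind our main theorem.

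**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a randomized polynomial-time one-pass algorithm that stores $k\log^2(k+1)\cdot\mathrm{poly}(1/\varepsilon)$ elements and numbers and outputs a set $S$ of size at most $k$ with*

$$\mathbb E[f(S)]\ge\max_{|T|\le k}\big[\Psi(g(T),\ell(T))-\varepsilon\mu(T)\big].$$

Section 4 shows that $\Psi$ cannot be improved for any ratio of cost to utility. Call an instance *$c$-uniform* if $g(\varnothing)=0$, every element has $g(\{u\})=1/k$ and $\ell_u=c/k$, and some set $T$ of $k$ elements has $g(T)=1$. This set has $\ell(T)=c$.

**Theorem 2.** *Let $c\in\mathbb R$, $\varepsilon\in(0,1)$ and $k\ge16/\varepsilon^2$, and let $n$ be large enough in terms of $k$. Suppose that a randomized one-pass algorithm achieves $\mathbb E[f(S)]\ge\Psi(1,c)+\varepsilon$ on all $c$-uniform instances with at most $n$ elements. Then it uses $\Omega(\varepsilon n/k^3)$ bits of memory, regardless of its running time.*

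In the setting of [13], the two theorems give the following answer. Throughout, "optimal" is meant up to an arbitrarily small additive constant, among one-pass algorithms with $\mathrm{poly}(k,\log n)$ memory.

**Corollary 3.** *Let $\ell$ be non-negative.*

*(a) For every cost coefficient $r>0$, the optimal utility coefficient is $h^*(r)=\min\{r/(1+r),1/2\}$.*

*(b) For every $\beta>0$, the optimal approximation ratio on instances with $f(OPT)/\ell(OPT)=\beta$ is*

$$\rho(\beta)=\begin{cases}(\sqrt{1+\beta}-1)^2/\beta&\text{if }\beta\le3,\\ (\beta-1)/(2\beta)&\text{if }\beta\ge3.\end{cases}$$

*Both values strictly exceed those of [13], so the conjecture of that paper fails for every $\beta>0$.*

| $\beta$ | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| Ratio of [13] | 0.134 | 0.226 | 0.321 | 0.434 |
| Optimal ratio $\rho(\beta)$ | 0.172 | 0.333 | 0.450 | 0.495 |

The algorithm is not limited to one cardinality bound. In a *partition constraint*, $\mathcal N$ is split into parts $\mathcal N_1,\dots,\mathcal N_d$ with positive integer capacities $k_1,\dots,k_d$. A set is feasible if it has at most $k_i$ elements of each $\mathcal N_i$. We write $k=\sum_ik_i$.

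**Theorem 4.** *Given an upper bound $n$ on the length of the stream, the guarantee of Theorem 1 can be obtained under a partition constraint with $d$ parts, with $S$ and $T$ feasible. The algorithm stores $k\log^2(n+k)\cdot(2d/\varepsilon)^{O(d)}$ elements and numbers.*

For $\ell=0$ and constant $d$, this is a $(1/2-\varepsilon)$-approximation. With an unbounded number of parts, the optimal ratio in near-linear memory is about $0.3178$ [9, 11]. Finally, Section 5 uses negative costs to settle the one-pass ratio for functions of bounded curvature.

These improvements have a price. The algorithm of [13] is deterministic and practical. Ours is randomized, its memory has one more logarithmic factor, and its polynomial in $1/\varepsilon$ has high degree.

## 2 Related Work

Sviridenko, Vondrák and Ward [15] obtained the offline guarantee $(1-1/e)g(T)-\ell(T)$, up to a small error, and applied it to functions of bounded curvature. Feldman [8] and Harshaw et al. [12] gave simpler and faster algorithms. For cost coefficient $r\in[0,1]$, the optimal utility coefficient in polynomial time is $1-e^{-r}$ [8, 4]. Corollary 3 is the one-pass counterpart of that result.

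Threshold algorithms for streams, including the standard way to guess the optimal value, are due to Badanidiyuru et al. [3]. Kazemi et al. [13] and, independently, Nikolakaki, Ene and Terzi [14] combined thresholds with scaled costs. Both obtained the coefficient $(3-\sqrt5)/2\approx0.382$ at $r=1$. We know of no published improvement to the curve $h$ in this model.

For the *unconstrained* online problem, [14] obtains $\frac12g(T)-\ell(T)$ by doubling the costs (see also [16]). The same argument with the factor $1+r$ gives the coefficient $r/(1+r)$. We use that scaled objective and show that, for $r\le1$, the constraint causes no further loss.

Without a regularizer, Feldman, Norouzi-Fard, Svensson and Zenklusen [10] proved that $1/2$ is optimal under a cardinality constraint. Our lower bound follows their reduction and modifies their coverage function. El Halabi et al. [7] obtained the ratio $1/2$ under bounds on groups, with memory exponential in $k$. Hajiaghayi, Mittal and Monemizadeh [11] recently obtained $1/2-\varepsilon$ under one knapsack constraint. They also showed that the ratio $0.3178$ of [9] is optimal for matroids, including partition matroids.

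Some ingredients of our algorithm are familiar from other settings. Copying states within a population is used in particle methods such as [2]. Building a concentrated lifetime from memoryless stages is Erlang's method of stages. Selecting fractions of elements during the stream and rounding at the end appears in [1, 9].

## 3 Streaming Algorithm

We describe the algorithm for a partition constraint; Problem (1) is the case $d=1$. In this section we assume that $g(\varnothing)=0$, that the capacities are large, and that we are given $r$ and an upper bound $V$ on $\mu(T)$. Appendix A removes these assumptions. Define

$$\varphi=g-(1+r)\ell,\qquad\text{so that}\qquad(1+r)f=\varphi+rg.\tag{2}$$

Our target value is $\frac r{1+r}\varphi(T)=\frac r{1+r}g(T)-r\ell(T)$.

To see the idea, let $d=1$ and consider the rule that adds $u$ to $S$ whenever $\varphi(u\mid S)\ge\theta$, for a threshold $\theta\ge0$. Suppose that the stream ends with exactly $rk$ elements in $S$. Then $\varphi(S)\ge rk\theta$, and submodularity gives $k\theta\ge\varphi(T)-g(S)$. By (2), $S$ has the target value. However, the final size of $S$ can jump as $\theta$ varies, so a suitable threshold need not exist.

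We therefore replace the set by a population of candidate sets that decide by their *average* marginal gain. The inequalities needed in the analysis then concern averages, and they survive when two populations are mixed. We use mixing to control the size.

The populations are arranged in levels $0,\dots,m$. Whenever a level accepts an element, a small random fraction of its candidates is overwritten from the level below. Positive thresholds originate only at level $0$. A candidate that carries one to the top has passed through $m$ stages of geometric length, so it has seen about $rk$ acceptances.

Fix $0<\delta\le1/10$, $0\le r\le1-3\delta$ and $V>0$, and set

$$m=\Big\lceil\frac{2d^2}{\delta^4}\Big\rceil,\qquad\tau_i=\frac{2V}{\delta k_i},\qquad\eta_i=\frac{\delta V}{(m+1)dk_i},\qquad q_i=\frac1{1+(r+\delta)k_i/m}.$$

A *level* is a vector $\mathbf j\in\{0,\dots,m\}^d$. We write $|\mathbf j|=\sum_ij_i$ and let $\mathbf e_i$ denote the $i$-th unit vector. Each level holds $N$ *candidates*. A candidate consists of a set $S$, a number $w$ and thresholds $\theta_1,\dots,\theta_d$.

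For use in Appendix A, we allow approximate marginals. For $u\in\mathcal N_i$, the algorithm receives a value satisfying

$$\varphi(u\mid S)-\eta_i\le\tilde\varphi(u\mid S)\le\varphi(u\mid S).\tag{3}$$

This value may depend on the history of the run, but not on future coin flips.

> **Algorithm 1: Cascade-Streaming**
>
> At each level $\mathbf j$, start all $N$ candidates with $S=\varnothing$ and $w=0$. Set $\theta_i=\tau_i$ if $j_i=0$, and $\theta_i=0$ otherwise.
>
> Ignore elements with $g(\{u\})>V$. When any other element $u\in\mathcal N_i$ arrives, perform the following steps at each level $\mathbf j$, in order of non-decreasing $|\mathbf j|$.
>
> 1. Each candidate computes its *gain* $y$, which is $0$ if $|S\cap\mathcal N_i|=k_i$ and $\max\{0,\tilde\varphi(u\mid S)\}$ otherwise. Its *vote* is $v=\min\{y,\tau_i\}-\theta_i$.
> 2. The level *accepts* $u$ if its average vote exceeds $j_i\eta_i$.
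> 3. A candidate adds $u$ to $S$ and $y$ to $w$ if $y>\tau_i$, or if $y>0$ and the level accepts $u$.
> 4. If some candidate has $w\ge2V$, stop the algorithm early.
> 5. If the level accepts $u$, then independently for each $\nu\in\{1,\dots,N\}$, with probability $q_i$, overwrite its $\nu$-th candidate by a copy of the $\nu$-th candidate of the *source level* $\mathbf j-\mathbf e_i$.
>
> At the end of the stream, or after an early stop, return the sets of all candidates.

Step 5 is well defined. By induction on time, all candidates at levels with $j_i=0$ have $\theta_i=\tau_i$. Their votes on elements of $\mathcal N_i$ are never positive, so these levels never accept such elements. All sets are feasible by the definition of the gain.

**Proposition 5.** *Suppose that $g(\varnothing)=0$ and that $k_i\ge m$ for all $i$. One can choose $N=\mathrm{poly}(d/\delta)\cdot\log(n+k)$, or $N=\mathrm{poly}(1/\delta)\cdot\log k$ when $d=1$, so that the following holds. For every feasible $T$ with $\mu(T)\le V$, with probability at least $1-\delta$, some set $S$ returned by Algorithm 1 satisfies*

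$$f(S)\ge\frac r{1+r}\,g(T)-r\ell(T)-22\delta V.$$

We prove the proposition in Section 3.2, after explaining the role of $r$.

### 3.1 What Does the Best Value of $r$ Give?

The maximum in the definition of $\Psi(a,c)$ is attained at $r=\sqrt{a/c}-1$ when $0<a/4\le c\le a$, and at $r=1$ when $c\le a/4$. Thus the algorithm aims to use its whole capacity when the cost is at most a quarter of the utility, and only a fraction of it otherwise.

*Proof of Corollary 3.* For (a), Theorem 1 achieves the coefficient $h^*(r)-\varepsilon$, using $\min\{r,1\}$ in the definition of $\Psi$. For the converse, take $c=(1+r)^{-2}$ if $r\le1$, and $c=0$ otherwise. Then $\Psi(1,c)=h^*(r)-rc$, so Theorem 2 rules out the coefficient $h^*(r)+\varepsilon$.

For (b), note that $\Psi$ is homogeneous and $\rho(\beta)=\Psi(1+\beta,1)/\beta$. Theorem 1 therefore gives the ratio $\rho(\beta)-\varepsilon(1+1/\beta)$, without knowledge of $\beta$. For the converse, take $c=1/(1+\beta)$. In a $c$-uniform instance, $f(S)\le(1-c)|S|/k$ for every $S$. Hence every optimum has utility $1$ and cost $c$, and $f(OPT)/\ell(OPT)=\beta$. Since $\Psi(1,c)=\rho(\beta)(1-c)$, Theorem 2 rules out every ratio above $\rho(\beta)$.

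Finally, $h(r)=r\big/\big(r+\frac12+\sqrt{r^2+1/4}\big)$, and this denominator exceeds both $1+r$ and $2r$. So $h(r)<h^*(r)$ for all $r>0$. The ratio of [13] equals $[(1+\beta)h(r)-r]/\beta$ for some $r>0$, and is therefore smaller than $\rho(\beta)$. ∎

### 3.2 Proof of Proposition 5

We first bound the random fluctuations caused by Step 5. We then control the sizes of the candidates and the average of a potential function. Together, these facts yield a good candidate at the top level.

Fix $T$. By (3), every candidate satisfies $0\le w\le\varphi(S)$. If the algorithm stops early, then (2) gives a returned set with $f(S)\ge2V/(1+r)\ge V\ge\mu(T)$, which suffices. The statements below concern the run before any early stop, when all candidates have $w<2V$.

For the analysis, give each candidate *ages* $a_1,\dots,a_d$, initially zero. When a level accepts an element of $\mathcal N_i$, all its candidates increase $a_i$ by one in Step 3, whether or not they add the element. Step 5 copies the ages with the candidate. An element of $\mathcal N_i$ that is added without being accepted raises $w$ by more than $\tau_i$. Hence

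$$|S\cap\mathcal N_i|<a_i+2V/\tau_i=a_i+\delta k_i.\tag{4}$$

Next we define the potential of a candidate. Let $T'$ be the set of elements of $T$ for which its level has completed Step 3. Put $D=0$ if $S$ fills some part to capacity, and otherwise put

$$D=\max\{0,\ g(T'\mid S)-(1+r)\ell(T')\}.$$

The *potential* is

$$\Phi=w-rD+\sum_{i=1}^d\theta_i\big(r\,|T'\cap\mathcal N_i|-\min\{a_i,k_i\}\big).$$

Both $w$ and $D$ lie in $[0,2V]$, and each term of the sum lies in $[-2V/\delta,2V/\delta]$. All potentials therefore lie in one interval that contains $0$ and has length at most $H=5dV/\delta$.

**Sampling noise.** Fix a level. A *score* is a rule that assigns a number to every candidate just before each execution of Step 5 at this level. The numbers must be determined by the history and must differ from one another by at most $1$. A copy inherits the number of its original.

Let $X$ and $X'$ be the average scores of the level and its source before Step 5. Write the average score of the level after this step as

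$$(1-q_i)X+q_iX'+\xi.\tag{5}$$

The *noise* $Z$ of the score starts at $0$ and is updated at each such step by $Z\leftarrow(1-q_i)Z+\xi$. Let $\gamma=\delta^2/(d^3m)$.

**Lemma 6.** *For every score and every positive integer $K$, the probability that $|Z|>\gamma$ after one of the first $K$ updates is at most $2(K+1)e^{-\gamma^2N/4}$.*

*Proof.* Condition on the history just before an update with overwriting probability $q$. Then $\xi=\frac1N\sum_\nu(\chi_\nu-q)\Delta_\nu$, where the $\chi_\nu$ are independent Bernoulli variables with mean $q$, and the $\Delta_\nu\in[-1,1]$ are fixed. For $|x|\le1$,

$$\mathbb E\,e^{x(\chi_\nu-q)}\le e^{q(e^x-1-x)}\le e^{qx^2}.$$

Taking $\lambda=\pm\gamma N/2$, we obtain

$$\mathbb E\,e^{\lambda Z_{\mathrm{new}}}\le e^{(1-q)\lambda Z+q\lambda^2/N}\le e^{\lambda Z}+e^{\lambda^2/N}.$$

Let $Z_s$ be the noise after $s$ updates, padding with updates that have $q=\xi=0$ if the run ends sooner. Then $e^{\lambda Z_s}+(K-s)e^{\lambda^2/N}$ is a non-negative supermartingale for $0\le s\le K$. By the maximal inequality, it reaches $e^{|\lambda|\gamma}$ with probability at most

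$$(K+1)e^{\lambda^2/N-|\lambda|\gamma}=(K+1)e^{-\gamma^2N/4}.$$

Summing over the two signs of $\lambda$ proves the lemma. ∎

No level accepts more than $n$ elements. Under a cardinality constraint there is also a bound that is independent of $n$.

**Lemma 7.** *Let $d=1$ and $K=(3Nk)^{2m}$. With probability at least $1-mNKe^{-N}$, every level accepts fewer than $K$ elements.*

*Proof.* Draw in advance the coins for the first $K$ acceptances at each of the levels $1,\dots,m$. Let $W=N(k+1)$. Since $q_1\ge1/(k+1)$, we have $(1-q_1)^W\le e^{-N}$. So, with the stated probability, every position $\nu$ is overwritten in every window of $W$ consecutive acceptances among these first $K$. Assume that this holds.

Suppose that some level reaches $K$ acceptances, and cut the stream after the first element for which this happens. Let $K_j\le K$ be the number of acceptances at level $j$. Call an element *$j$-active* if level $j$ accepts it or one of its candidates adds it, and let $C_j$ be the number of $j$-active elements. In a stretch without acceptances, the $N$ sets of the level only grow, so the stretch has at most $Nk$ active elements. Thus

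$$C_j+1\le(K_j+1)(Nk+1).$$

Now consider a stretch with no $(j-1)$-active element. During it, level $j-1$ does not change, and its average vote is always at most $(j-1)\eta_1$. Once level $j$ has accepted $W$ elements of the stretch, each of its candidates has the threshold of its counterpart at level $j-1$ and contains that counterpart's set. By submodularity and (3), its gain exceeds the counterpart's by at most $\eta_1$. This includes the case of a full set, whose gain is zero. The average vote of level $j$ is then at most $j\eta_1$, so it accepts nothing more in the stretch.

It follows that $K_j\le C_{j-1}+(C_{j-1}+1)W$, and hence

$$K_j+1\le(K_{j-1}+1)(Nk+1)(W+1)\le(K_{j-1}+1)(3Nk)^2.$$

Since $K_0=0$, every $K_j$ is smaller than $K$, a contradiction. ∎

Take $K$ from Lemma 7 if $d=1$, and $K=n$ otherwise. At a given level, let $t_i$ count the elements of $\mathcal N_i$ accepted so far, including the current one. We use the following scores at each level:

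- the normalized potential $\Phi/H$;
- the indicators $\mathbf 1[a_i\ge z+t_i]$ and $\mathbf 1[\theta_i>0\text{ and }a_i<z+t_i]$, for every $i$ and every integer $z\in[-K,k]$.

Let $\mathcal E$ be the event that no level accepts more than $K$ elements and that all these scores have $|Z|\le\gamma$ at all times. Its failure probability is at most

$$(m+1)^d\big(1+2d(K+k+1)\big)\cdot2(K+1)e^{-\gamma^2N/4},$$

plus $mNKe^{-N}$ if $d=1$. Let $C$ be a large absolute constant. For $d>1$, choose $N=\lceil C\gamma^{-2}d\log(m(n+k))\rceil$. For $d=1$, choose $N=\lceil C\gamma^{-2}m\log k\rceil$, and note that $\log K=O(m\log(Ck))$ because $k\ge m$. In both cases $\Pr[\mathcal E]\ge1-\delta$. We assume $\mathcal E$ from now on.

**Ages.** Let $\Gamma_{i,j}$ be the number of failures before the $j$-th success in independent trials with success probability $q_i$. In particular, $\Gamma_{i,0}=0$.

**Lemma 8.** *Initially, and whenever level $\mathbf j$ has finished processing an element, the following bounds hold for every $i$ and every integer $a\le k$.*

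*(a) The fraction of its candidates with $a_i\ge a$ is at most $\Pr[\Gamma_{i,j_i}\ge a]+|\mathbf j|\gamma$.*

*(b) The fraction with $\theta_i>0$ and $a_i<a$ is at most $\Pr[\Gamma_{i,j_i}<a]+|\mathbf j|\gamma$.*

*Proof.* Both claims are trivial for $a\le0$. We treat them together, writing $P_j(a)$ for $\Pr[\Gamma_{i,j}\ge a]$ in (a) and for $\Pr[\Gamma_{i,j}<a]$ in (b). Conditioning on the first trial gives

$$P_j(a)=(1-q_i)P_j(a-1)+q_iP_{j-1}(a)\qquad\text{for }j\ge1.\tag{6}$$

We use induction on $|\mathbf j|$. At level $\mathbf 0$ all ages remain zero, and the claims hold. For $\mathbf j\ne\mathbf 0$, fix an integer $z\in[-K,k]$. Let $X$ be the level's average of the corresponding indicator score, and let $Z$ be its noise. We show that, as long as $z+t_i\le k$,

$$X\le P_{j_i}(z+t_i)+(|\mathbf j|-1)\gamma+Z.\tag{7}$$

Initially, $X$ is nonzero only if $z\le0$ in (a), or if $j_i=0$ and $z>0$ in (b). In both cases $P_{j_i}(z)=1$, so (7) holds. An element that is not accepted changes neither side.

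Suppose that the level accepts an element of $\mathcal N_i$, and let $a$ be the new value of $z+t_i$. The ages and $t_i$ increase together, so $X$ is unchanged before Step 5. By (5), the previous instance of (7), and the induction hypothesis for the source level, the new average is at most

$$(1-q_i)P_{j_i}(a-1)+q_iP_{j_i-1}(a)+(|\mathbf j|-1)\gamma+(1-q_i)Z+\xi.$$

By (6), this is the new right-hand side of (7).

If the accepted element belongs to another part, then $t_i$ and the ages $a_i$ do not change before Step 5. The source level also has the same $i$-th coordinate as $\mathbf j$. The same calculation applies with that part's overwriting probability and with $P_{j_i}(z+t_i)$ in both terms.

This proves (7). For $0<a\le k$, take $z=a-t_i\in[-K,k]$ and use $Z\le\gamma$. ∎

**Potential.** The next lemma replaces the two inequalities in the analysis of a single threshold.

**Lemma 9.** *At the end of the stream, the average potential of level $\mathbf j$ is at least $-\delta V-|\mathbf j|\gamma H$.*

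*Proof.* Consider Steps 1–3 at level $\mathbf j$ for an element $u\in\mathcal N_i$. Let $A\in\{0,1\}$ indicate that the level accepts $u$, and let $B\in\{0,1\}$ indicate that $u\in T$. Write $x^+=\max\{x,0\}$. The terms of a candidate's potential change as follows.

- The number $w$ grows by at least $(y-\tau_i)^++A\min\{y,\tau_i\}$.
- The sum involving the thresholds grows by at least $(rB-A)\theta_i$.
- The number $D$ grows by at most $B(y+\eta_i)$.

To check the last claim, note that $D$ stays zero if $S$ already fills a part. Otherwise, adding $u$ to $T'$ raises $D$ by at most $\varphi(u\mid S)^+\le y+\eta_i$, by submodularity and (3). Enlarging $S$ afterwards cannot raise $D$, because $g$ is monotone and submodular.

Since $y=(y-\tau_i)^++\min\{y,\tau_i\}$ and $r\le1$, the potential changes by at least

$$(1-rB)(y-\tau_i)^++(A-rB)v-rB\eta_i\ \ge\ (A-rB)v-B\eta_i.$$

Let $\bar v$ be the average vote. If $A=1$, then $\bar v>0$, so $(A-rB)\bar v\ge0$. If $A=0$, then $\bar v\le m\eta_i$, so $(A-rB)\bar v\ge-Bm\eta_i$. In both cases, Steps 1–3 lower the average potential $\bar\Phi$ by at most $B(m+1)\eta_i$.

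Define $L(T')=(m+1)\sum_i\eta_i|T'\cap\mathcal N_i|$, which is at most $\delta V$. We prove by induction on $|\mathbf j|$ that $\bar\Phi\ge-L(T')-|\mathbf j|\gamma H$ after every element. Level $\mathbf 0$ starts with $\bar\Phi=0$ and never overwrites, so the claim holds there. At any other level, let $Z$ be the noise of the score $\Phi/H$. We maintain the inequality

$$\bar\Phi\ge-L(T')-(|\mathbf j|-1)\gamma H+HZ.\tag{8}$$

It holds initially, and the calculation above shows that Steps 1–3 preserve it. In Step 5, the source level has already processed the current element. It therefore has the same $T'$, and by induction its average potential is at least $-L(T')-(|\mathbf j|-1)\gamma H$. So (5) and the update rule for $Z$ preserve (8). Since $Z\ge-\gamma$, the induction is complete. ∎

*Proof of Proposition 5.* Assume that $\mathcal E$ holds and that there is no early stop. Consider the level $(m,\dots,m)$ at the end of the stream. Call one of its candidates *typical* if, for every $i$, it has $a_i<(1-\delta)k_i$ and either $\theta_i=0$ or $a_i\ge rk_i$.

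The variable $\Gamma_{i,m}$ has mean $(r+\delta)k_i\le(1-2\delta)k_i$. Its variance is $(r+\delta)k_i/q_i\le2k_i^2/m$, since $k_i\ge m$. Chebyshev's inequality gives

$$\Pr[\Gamma_{i,m}\ge(1-\delta)k_i]+\Pr[\Gamma_{i,m}<rk_i]\le\frac2{m\delta^2}\le\frac{\delta^2}{d^2}.$$

Apply Lemma 8(a) with $a=\lceil(1-\delta)k_i\rceil$ and Lemma 8(b) with $a=\lceil rk_i\rceil$. Since $dm\gamma=\delta^2/d^2$, at most a $3\delta^2/d$ fraction of the candidates are atypical. They contribute at most $3\delta^2H/d=15\delta V$ to the average potential.

By Lemma 9, the average potential is at least $-6\delta V$. The typical candidates thus contribute at least $-21\delta V$, and they make up at least $97\%$ of the level. One of them must have $\Phi\ge-22\delta V$.

By (4), the set $S$ of this candidate fills no part. Hence $D\ge g(T\mid S)-(1+r)\ell(T)\ge\varphi(T)-g(S)$. Moreover, all threshold terms in its potential are non-positive. Using $w\le\varphi(S)$ and (2), we conclude that

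$$-22\delta V\le\varphi(S)+rg(S)-r\varphi(T)=(1+r)f(S)-r\varphi(T).$$

Dividing by $1+r$ proves the proposition. ∎

## 4 Lower Bound

In this section we prove Theorem 2. The algorithm may query $g$ on any set of elements that have arrived, even if it has discarded them. On every input, it must respect its memory bound and output at most $k$ elements of the stream.

As in [10], the stream consists of blocks, and each block hides one optimal element that can be recognized only after the block has passed. We change the coverage function of [10] by introducing fresh weight in every block. All elements then have the same value, and a single function is hard for all costs $c$.

Let $n'=\lfloor n/k\rfloor$ and $q=1/\sqrt k\le1/4$. For $1\le i\le k$, block $i$ consists of elements $u_{i,1},\dots,u_{i,n'}$ and has a hidden index $t_i$. Let $T=\{u_{i,t_i}:1\le i\le k\}$.

To define the utility, take independent Bernoulli variables $X_{i,t}$ with mean $q$, together with $k$ *items*. Item $1$ has weight $1$, and the others have weight $q$. Item $b$ is *alive at block $i$* if $b\le i$ and $X_{j,t_j}=0$ for all $b\le j<i$. If $X_{i,t}=1$, the element $u_{i,t}$ covers all items alive at block $i$. Otherwise it covers nothing. Let $g_0(S)$ be the expected weight covered by $S$, and let $g=g_0/(kq)$. This is a weighted coverage function, so it is monotone and submodular.

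**Observation 10.** *Every element has $g(\{u\})=1/k$, and $g(T)=1$. The restriction of $g$ to the first $i$ blocks depends only on $t_1,\dots,t_{i-1}$.*

*Proof.* The expected weight alive at each block is $1$, by induction and the identity $(1-q)\cdot1+q=1$. Thus $g_0(\{u\})=q$. An item covered by an element of $T$ is not alive at any later block, so $g_0(T)=kq$. The last claim follows from the definition of being alive. ∎

**Lemma 11.** *If $S\cap T=\varnothing$ and $|S|=xk$ with $0\le x\le1$, then $g(S)\le\frac x{1+x}+\frac2{\sqrt k}$.*

*Proof.* Let $s_i$ be the number of elements of $S$ in block $i$. Let $y_i$ be the expected weight that is alive at block $i$ and not covered by elements of $S$ in earlier blocks. Put $z_i=(1-q)^{s_i}y_i$. Since $S$ avoids $T$, independence gives

$$g_0(S)=\sum_{i=1}^k(y_i-z_i),\qquad y_1=1,\qquad y_{i+1}=(1-q)z_i+q.$$

We use the last formula also to define $y_{k+1}$. All the $y_i$ and $z_i$ lie in $(0,1]$.

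Let $\lambda=q/(1-q)$, $\alpha=(1+x)^{-2}$ and $\psi(y)=y-\alpha\ln y$. Since $\ln(y_i/z_i)\le\lambda s_i$,

$$g_0(S)-\alpha\lambda|S|\le\sum_{i=1}^k\big[\psi(y_i)-\psi(z_i)\big]\le1+\sum_{i=1}^k\big[\psi(y_{i+1})-\psi(z_i)\big].$$

The second inequality uses $\psi(y_1)=1$ and $\psi(y_{k+1})\ge0$. For $y=y_{i+1}$, we have $y-z_i=\lambda(1-y)$ and $\ln(y/z_i)\ge(y-z_i)/y$. Therefore

$$\psi(y)-\psi(z_i)\le\lambda(1-y)(1-\alpha/y)\le\lambda(1-\sqrt\alpha)^2,$$

where the last step uses $y+\alpha/y\ge2\sqrt\alpha$. Altogether,

$$g_0(S)\le1+\lambda k\big[\alpha x+(1-\sqrt\alpha)^2\big]=1+\lambda k\,\frac x{1+x}.$$

Divide by $kq$, and use $1/(kq)=q$, $\lambda/q\le1+2q$ and $x/(1+x)\le1/2$. ∎

We reduce from the problem $\mathrm{CHAIN}_{k+1}(n')$ of Cormode, Dark and Konrad [6]. There are $k+1$ players. For $1\le i\le k$, player $i$ holds a string $\sigma^i\in\{0,1\}^{n'}$, and player $i+1$ holds an index $t_i$. The bits $\sigma^i_{t_i}$ are promised to be equal. Each player in turn sends one message to the next, and the last player must output the common bit. By [10, Theorem 3.3], every randomized protocol with success probability at least $2/3$ has worst-case message length at least $n'/(36(k+1)^2)$ bits.

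*Proof of Theorem 2.* Suppose that the algorithm uses $M$ bits. The players simulate $\lceil2/\varepsilon\rceil$ independent runs on the function $g$ above, with all costs equal to $c/k$. Player $i$ supplies the elements $u_{i,t}$ with $\sigma^i_t=1$, and then forwards the memory states and all indices known so far. By Observation 10, each player can answer all oracle queries. The last player completes the runs and answers $1$ exactly when some output has $f(S)>\Psi(1,c)+\varepsilon/2$.

If the common bit is $0$, the stream avoids $T$. By Lemma 11, an output of size $xk$ satisfies

$$f(S)\le\frac x{1+x}-cx+\frac2{\sqrt k}\le\Psi(1,c)+\frac\varepsilon2,$$

so the answer is correct.

If the common bit is $1$, the instance is $c$-uniform, and each run has $\mathbb E[f(S)]\ge\Psi(1,c)+\varepsilon$. An output of size $xk$ always satisfies $f(S)\le x-cx\le\Psi(1,c)+1/2$. Each run therefore exceeds $\Psi(1,c)+\varepsilon/2$ with probability at least $\varepsilon$. The answer is correct with probability at least $1-e^{-2}>2/3$.

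Consequently, $\lceil2/\varepsilon\rceil M+k\lceil\log_2n'\rceil\ge n'/(36(k+1)^2)$. For large $n$, this gives $M=\Omega(\varepsilon n/k^3)$. ∎

## 5 Functions of Bounded Curvature

A monotone submodular function $F$ with $F(\varnothing)=0$ has *curvature at most $\kappa$* if $F(u\mid S)\ge(1-\kappa)F(\{u\})$ for all $u\notin S$. Following [15], we split such a function into a monotone submodular part and a modular part. The modular part is a reward, so this application needs the negative costs that Theorem 1 allows.

**Corollary 12.** *For every given $\kappa\in(0,1]$, the optimal one-pass ratio for maximizing a function of curvature at most $\kappa$ under a cardinality constraint is $1-\kappa/2$.*

*Proof.* Put $\ell_u=-(1-\kappa)F(\{u\})$ and $g=F+\ell$. Then $g$ is non-negative, monotone and submodular, and $g-\ell=F$. For every $T$ we have $\mu(T)=F(T)$, and subadditivity gives $g(T)\le\kappa F(T)$. For every feasible $T$, Theorem 1 yields

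$$\mathbb E[F(S)]\ge F(T)-\tfrac12g(T)-\varepsilon F(T)\ge(1-\kappa/2-\varepsilon)F(T).$$

For the converse, take the instances of Section 4 with $c=-(1-\kappa)/\kappa$, and let $F(S)=\kappa f(S)=\kappa g(S)+(1-\kappa)|S|/k$. All singletons have value $1/k$, and all marginals are at least $(1-\kappa)/k$. So $F$ has curvature at most $\kappa$. Since $F(T)=1$ and $\kappa\Psi(1,c)=1-\kappa/2$, the lower bound of Section 4 rules out every larger ratio. ∎

## 6 Conclusion

The function $\Psi$ describes the one-pass trade-off between utility and cost exactly. For non-negative costs it gives the curve $\min\{r/(1+r),1/2\}$, and it remains achievable with costs of both signs and with a constant number of parts. We have not tried to minimize the polynomial dependence on $1/\varepsilon$. Our analysis also leaves open whether a deterministic algorithm can attain the entire trade-off with comparable memory.

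## A Handling Small Capacities and Guessing $r$ and $V$

Here we derive Theorems 1 and 4 from Proposition 5. We may assume that $g(\varnothing)=0$. Indeed, subtracting $g(\varnothing)$ from $g$ lowers every value of $f$ by $g(\varnothing)$, and it lowers the claimed bound by at most that amount. Set $\delta=1/\lceil51/\varepsilon\rceil$.

**Small capacities.** If every $k_i$ is at least $m$, we run Algorithm 1 with exact marginals. Otherwise, we replace each arriving element $u$ by $m$ clones of cost $\ell_u/m$ in the same part, and we multiply all capacities by $m$.

For a set $Y$ of clones, let $x_u$ be the fraction of the clones of $u$ that belong to $Y$. Let $R(x)$ contain each $u$ independently with probability $x_u$, and define $\hat g(Y)=\mathbb E[g(R(x))]$. The marginal value of a new clone of $u$ is

$$\frac1m\,\mathbb E\big[g(u\mid R(x)\setminus\{u\})\big].\tag{9}$$

This is non-negative and non-increasing in $Y$, so $\hat g$ is monotone and submodular. Replacing a feasible set by all its clones preserves feasibility, utility, cost and $\mu$.

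A single clone has the exactly computable value $g(\{u\})/m$. Algorithm 1 ignores it unless this value is at most $V$, so the samples used to estimate (9) lie in $[0,V]$. For the $s$-th estimate requested by a run, we average $O((V/\eta_i)^2\log(s/\delta))$ fresh samples and subtract $\eta_i/2$ and the scaled cost. By Hoeffding's inequality, (3) fails with conditional probability at most $\delta/(2s^2)$. Thus, with probability at least $1-\delta$, the run coincides with one in which every inaccurate estimate is replaced by the exact value. Proposition 5 applies to the latter run. The number of samples is polynomial because $V/\eta_i=\mathrm{poly}(k,1/\delta)$.

Each returned set $Y$ gives a vector $x\in[0,1]^{\mathcal N}$ with $\sum_{u\in\mathcal N_i}x_u\le k_i$ for the original capacities. Randomized pipage rounding [5] converts such a vector, in polynomial time, into a feasible set $S$ with $\Pr[u\in S]=x_u$ and $\mathbb E[g(S)]\ge\mathbb E[g(R(x))]$. Hence $\mathbb E[f(S)]$ is at least the regularized value of $Y$.

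**Guessing the parameters.** We adapt the method of [3]. Let $M$ be the maximum of $0$ and the values $f(\{u\})$ seen so far, including that of the current element. Maintain one run of Algorithm 1 for each pair $(r,V)$ such that

$$r\in\{0,\delta,2\delta,\dots,1-3\delta\},\qquad V\in\{2^s:s\in\mathbb Z\},\qquad M<V\le kM/\delta.$$

A run starts when its value $V$ enters this range and is deleted when $V$ leaves it. At the end, round the returned sets if clones were used. Output the best of the resulting sets, the best singleton and $\varnothing$.

*Proof of Theorems 1 and 4.* There are $O(\delta^{-1}\log(k/\delta))$ runs at any time. Each holds $(m+1)^dN$ candidates, with at most $mk$ elements or clones in each. The values of $N$ in Proposition 5 give the stated memory bounds. For $d=1$, the algorithm does not need to know $n$.

Fix a feasible $T$, and write $\mu=\mu(T)$ and $\Psi=\Psi(g(T),\ell(T))$. We have $0\le\Psi\le\mu$, and the output has non-negative value, so we may assume that $\mu>0$. Round a maximizer in the definition of $\Psi$ down to the nearest value $r$ in our grid. It decreases by at most $3\delta$, and therefore

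$$\frac r{1+r}\varphi(T)\ge\Psi-3\delta\mu.$$

Let $V$ be the power of two in $[\mu,2\mu)$. If the final value of $M$ is at least $V$, the best singleton has value at least $\Psi$, and we are done. Otherwise the run $(r,V)$ is never deleted. Let $T_1$ be the set of elements of $T$ that arrive while this run exists. Every $u\in T\setminus T_1$ has $f(\{u\})<\delta V/k$, so (2) gives $\varphi(\{u\})\le(1+r)\delta V/k$. By submodularity,

$$\frac r{1+r}\varphi(T_1)\ge\frac r{1+r}\varphi(T)-\delta V\ge\Psi-3\delta\mu-\delta V.$$

If the run never starts, then $T_1=\varnothing$, and this inequality shows that the empty set is good enough. Otherwise, apply Proposition 5 to $T_1$, or to its clones; this is allowed because $\mu(T_1)\le V$. With probability at least $1-2\delta$, the run returns a set whose value, in expectation over the rounding, is at least

$$\Psi-3\delta\mu-23\delta V\ge\Psi-49\delta\mu.$$

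Since the output always has non-negative value,

$$\mathbb E[f(S)]\ge(1-2\delta)\max\{0,\Psi-49\delta\mu\}\ge\Psi-51\delta\mu\ge\Psi-\varepsilon\mu.\qquad∎$$
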